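# Exact Local Sampling of Kronecker Product Graphs from Shared Random Bits

Claude

*Autonomous unpublished manuscript*

***Abstract*—A graph from the Kronecker Product Graph Model (KPGM) can be sampled exactly in time nearly linear in its size. We show that an exact sample can be read without being built. For every fixed rational seed, we give an algorithm that keeps no memory between queries and reads a shared table of random bits. In expected time polylogarithmic in the number of vertices, it tests an edge or returns a uniform in- or out-neighbor. It lists the in- or out-neighbors of a vertex within a polylogarithmic factor of one plus their expected number. All answers describe one graph, whose distribution is exactly that of the model. Processors sharing the table can therefore generate any partition of the graph without communicating. We also prove two limits. Percolation on a projective plane, which has independent edges and only one nonzero edge probability, requires polynomially many probes per vertex. The mixed KPGM has a local sampler that is efficient on average over vertices, but for an explicit 5×5 seed and enough tied levels, every exact local sampler needs polynomially many probes at some vertex of expected degree one.**

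## I. Introduction

Generative graph models supply benchmarks for graph algorithms and null distributions for statistical tests. Among the most widely used are the Kronecker Product Graph Model (KPGM) [2] and its relatives, the mixed KPGM (mKPGM) [3] and R-MAT [4]. Moreno, Pfeiffer, Neville and Kirshner [1] showed that the usual edge-by-edge generators do not follow the KPGM distribution. They replaced them with exact algorithms, of nearly linear cost, that group together the pairs of equal probability. They proposed two further goals: parallel generation, and scalable sampling from other probability matrices.

We study a strong form of both goals. A processor, or a sublinear-time algorithm, usually needs only the edges at certain vertices. Can each vertex compute its own edges from shared randomness, so that all the answers fit together into an exact sample? We call such an algorithm a *local sampler*. Out-neighbors alone are easy, since each row can be generated from its own random bits. The difficulty is that a column must then discover which rows chose it, without examining them all. The same difficulty arises for any undirected graph.

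Earlier methods address parts of this problem. The communication-free generators of Funke et al. [5], and the partitioned R-MAT generator of Hübschle-Schneider and Sanders [6], divide the edges recursively among tiles of the adjacency matrix. This is efficient when each processor owns a large block of rows. A single vertex, however, must visit every nonempty tile meeting its row. For a uniform seed with $N_v$ vertices and $N_v$ edges, there are about $\sqrt{N_v}$ such tiles.

Local access to huge random objects was introduced by Goldreich, Goldwasser and Nussboim [7]. Naor and Nussboim [8] answer neighborhood queries in sparse Erdős–Rényi graphs that look random to limited observers. Biswas, Rubinfeld and Yodpinyanee [9] achieve polylogarithmic query time for independent-edge models whose interval sums and products can be computed quickly. Their generator records its earlier answers, so separate processors cannot run it independently.

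We give what is, to our knowledge, the first exact local sampler for KPGMs with polylogarithmic overhead (Theorems 1 and 2). It works for every rational seed and every vertex, including hubs of polynomial degree. It extends to every efficiently computable model that is constant on the groups of [1] (Corollary 1).

We then show that the Kronecker structure matters. Sparse percolation on a nearly regular bipartite graph without 4-cycles needs a number of probes polynomial in the degree of that graph (Theorem 4). This gives an exponential separation between local samplers and generators with memory. For the mKPGM, local sampling is efficient on average over vertices (Theorem 3). For one explicit seed with enough tying, it cannot be efficient at every vertex (Theorem 5).

Our sampler represents an edge as a walk that rewrites one endpoint into the other, and it stores the walks so that they can be traced in both directions. Several ingredients are known:

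- top-down generation of random counts and arrangements [7], [10];
- the rank and select navigation of compressed text indexes [11];
- butterfly routing with spare capacity [12];
- the cycle lemma [13];
- a rarely used slow branch that makes a sampler exact [14].

The lower bounds begin by fixing frequently probed bits, an idea of Barak and Mahmoody [15], in the form used by Alekseev et al. [16]. Polynomial lower bounds for adaptive samplers were already known for other distributions, notably random words of good codes [17].

## II. Background

### A. Kronecker Product Graph Model

**Model:** Throughout, $b\ge2$ is a constant, and the vertices are the $N_v=b^K$ words in $[b]^K$. Given a seed $\Theta\in[0,1]^{b\times b}$, each ordered pair $(u,v)$ is an edge independently with probability
$$\pi_{uv}=\prod_{i=1}^K\Theta(u_i,v_i).$$

**Groups:** Let $\Gamma_{uv}$ be the $b\times b$ matrix whose $(a,a')$ entry counts the positions $i$ with $(u_i,v_i)=(a,a')$. Following [1], the pairs with a common matrix $\Gamma$ form a *group*. There are at most $(K+1)^{b^2}$ groups.

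### B. mixed Kronecker Product Graph Model

**Model:** Given $1\le\ell\le K$, draw $G_\ell$ from the KPGM with $\ell$ levels. For $j>\ell$, each edge $(x,y)$ of $G_{j-1}$ produces the edge $(xa,ya')$ of $G_j$ with probability $\Theta(a,a')$. All these trials are independent, and the sample is $G_K$. Its edge marginals are those of the KPGM.

### C. Local sampling

**Model:** The *tape* $\omega$ is a read-only, random-access table of independent fair bits. A *local sampler* reads the tape and retains nothing between calls. For almost every tape, its answers must describe a single graph $G(\omega)$. It is *exact* if $G(\omega)$ has the prescribed distribution. A *probe* is a read of one tape bit.

**Queries:** Pair$(u,v)$ tests an edge. Out$(u)$ and In$(v)$ list neighbors. RandOut$(u)$ and RandIn$(v)$ return a uniform neighbor, or report that none exists. Only these last two queries use private coins.

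**Random variates:** We use binomial, hypergeometric and Poisson variates whose parameters have $\mathrm{poly}(L)$ bits. We also use coins whose bias is computable to $t$ bits in time $\mathrm{poly}(L,t)$. Each can be drawn exactly from fair bits, with
$$\Pr[\text{time}>\mathrm{poly}(L,t)]\le2^{-t}.\tag{1}$$
This is standard. A log-concave law $(p_i)$ with mode $i_0$ satisfies $p_{i_0+i}\le p_{i_0}\min(1,e^{1-p_{i_0}|i|})$, which gives a rejection sampler with constant acceptance probability [18]. Stirling's series evaluates the probabilities to any precision, and a uniform real is expanded only until each comparison is decided. Every variate has its own region of the tape, so recomputing it gives the same value.

## III. Local Sampling for KPGM

We work in a slightly wider setting. Let $\Theta_1,\dots,\Theta_K$ be nonnegative rational $b\times b$ matrices of total bit length $L$, and let $\pi_{uv}=\prod_i\Theta_i(u_i,v_i)$. The target edge probabilities are any rationals
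$$0\le p_{uv}\le\min(1,\pi_{uv})$$
computable in time $\mathrm{poly}(L)$. A KPGM with a fixed seed has $p=\pi$ and $L=O(\log N_v)$.

Write $r_i(a)$ and $c_i(a)$ for the row and column sums of $\Theta_i$. The row and column sums of $\pi$ are
$$d^+(u)=\prod_ir_i(u_i),\qquad d^-(v)=\prod_ic_i(v_i).$$
If $d^+(u)=0$, then $u$ has no out-neighbors. Otherwise let $\alpha^+(u)$ be the least integer $\alpha\ge0$ with $2^\alpha d^+(u)\ge1$. Define $\alpha^-(v)$ in the same way. Fix an upper bound $\alpha_{\max}=O(L)$ on these integers.

### A. Representation

A *network* has nodes in layers $0,\dots,m$, with arcs from each layer to the next. In- and out-degrees are at most $b$. A walker at a node takes each outgoing arc $e$ with probability $M_e$, and dies with the remaining probability. Each node has a capacity $F$, and we require
$$F(z')\ge1\quad\text{and}\quad\sum_{e=(z,z')}F(z)M_e\le F(z')\qquad\text{for every node }z'.\tag{2}$$
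Each node $z$ of layer 0 independently releases $R(z)\sim\mathrm{Poisson}(2F(z))$ walkers.

We use $m=K+1$. For each *shift* $t\in\{0,\dots,K-1\}$ and *scale* $\alpha\in\{0,\dots,\alpha_{\max}\}$, we define a *forward network*. Let $i_1,\dots,i_K$ be the order $t+1,\dots,K,1,\dots,t$.

- For $0\le j\le K$ and $x\in[b]^K$, the node $(j,x)$ has capacity
$$F(j,x)=2^\alpha\prod_{k\le j}c_{i_k}(x_{i_k})\prod_{k>j}r_{i_k}(x_{i_k}).$$
Nodes of capacity less than 1 are deleted.
- If $x$ and $x'$ agree outside position $i=i_j$, an arc leads from $(j-1,x)$ to $(j,x')$ with probability $\Theta_i(x_i,x'_i)/r_i(x_i)$.
- The node $(K+1,v)$ has capacity $\max(1,d^-(v))$. It receives an arc of probability $2^{-\alpha}$ from $(K,v)$.

Arcs are present only between nodes that have not been deleted. The only possible path from $(0,u)$ to $(K+1,v)$ rewrites $u$ into $v$ in the given order. We call it the *path of* $(u,v)$, and call it *intact* if none of its nodes was deleted.

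The *reverse networks* are built in the same way from the transposed seeds. In them, the path of $(u,v)$ runs from $v$ to $u$.

Rare intermediate words must be deleted, because every node will need some spare capacity. The next lemma shows that no pair is lost from all the networks.

**Lemma 1.** *Every network satisfies (2). Each pair with $\pi_{uv}>0$ can be assigned, in time $\mathrm{poly}(L)$, to a network in which its path is intact. This is either a forward network of scale $\alpha^+(u)$ or a reverse network of scale $\alpha^-(v)$.*

### B. Algorithm

**Slots:** Let $\Lambda=CL$ for a sufficiently large integer constant $C$, and put
$$\varepsilon=1/m,\qquad A=bm^2\Lambda,\qquad\delta=(b+1)2^{-\Lambda}.$$
A node $z$ in layer $j$ has $S(z)=\lfloor s(z)\rfloor$ numbered *slots*, where
$$s(z)=A(1+\varepsilon)^{2j}F(z)\le8AF(z).$$
Each arc $e=(z,z')$ reserves a range of
$$Q_e=\lfloor(1+\varepsilon)s(z)M_e+\varepsilon A/b\rfloor$$
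consecutive slots at $z'$. The ranges at a node are disjoint and appear in a fixed order.

**Walks:** Each node $z$ before the last layer has a random word $W_z$ with one letter per slot. The letters are independent of each other and of the numbers $R$. A letter is the outgoing arc $e$ with probability $M_e$, and is "die" otherwise.

The walkers released at $z$ start in slots $1,\dots,R(z)$. A walker obeys the letter in its slot. If that letter is the $k$th occurrence of $e$ in $W_z$, the walker moves to the $k$th slot of the range of $e$. If $k>Q_e$, it still crosses $e$, but continues without a slot, using its own independent randomness.

Letters in empty slots are counted too. Thus the next slot of a walker does not depend on where the other walkers are.

The *header* of $z$ consists of the letter counts of $W_z$, together with $R(z)$ in layer 0. It is *good* if each arc $e$ occurs at most $Q_e$ times and, in layer 0, $R(z)\le S(z)$. Any walkers released beyond the first $S(z)$ also travel without slots.

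**Lemma 2.** *The reserved ranges fit into the available slots. Each header is bad with probability at most $\delta$. In each network, the numbers of walkers completing the intact paths are independent, and the number for the pair $(u,v)$ is $\mathrm{Poisson}(2\pi_{uv})$.*

**Edges:** The networks are independent, and each pair also has its own independent coin.

- A pair is *large* if $\pi_{uv}>1/2$. It is an edge if its coin, of bias $p_{uv}$, succeeds.
- A pair is *small* if $0<\pi_{uv}\le1/2$. Let $X_{uv}$ count the walkers completing its path in its assigned network. It is an edge if $X_{uv}\ge1$ and its coin, of bias $p_{uv}/(1-e^{-2\pi_{uv}})$, succeeds.

The last bias is at most 1, because $1-e^{-2x}\ge x$ on $[0,1/2]$.

**Bad headers:** A query cannot check every header, so we decide in advance whether any can be bad. By Lemma 2, the law of the header of $z$ can be written as
$$\nu_z=(1-\delta)\,\nu_z(\,\cdot\mid\text{good})+\delta\,\nu'_z\tag{3}$$
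for some probability law $\nu'_z$.

Let $n_0=2^{O(L)}$ count all node names in all networks, including deleted ones. Think of each name as independently *marked* with probability $\delta$, with marked nodes using $\nu'_z$. Every query first reads one shared coin. With probability $(1-\delta)^{n_0}$, this coin declares that nothing is marked.

In that case we take the *fast branch*, where each header is drawn on demand, by rejection until it is good. Otherwise we take the *slow branch*. It draws all the marks conditioned on there being at least one, and builds all headers, words and edges from a separate region of the tape.

**Tracing:** In the fast branch, a word is a uniform arrangement of the letters counted in its header. To generate it, halve the positions recursively, and divide the letter counts between the halves by hypergeometric draws. One root-to-leaf descent finds any of the following:

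- the letter in a given slot;
- the number $\mathrm{rank}_e(i)$ of occurrences of $e$ in the first $i$ slots;
- the position of the $k$th occurrence of $e$.

The first two operations move a walker forward. The third moves backward from the $k$th slot in the range of $e$. A backward trace fails if its slot lies in no range, if $e$ has fewer than $k$ occurrences, or if it ends in layer 0 beyond slot $R(z)$.

The *tickets* of a row $u$ are the slots of $(0,u)$ in the forward networks of scale $\alpha^+(u)$, together with the slots of $(K+1,u)$ in all reverse networks. A ticket *names* $v$ if it holds a walker completing the path of $(u,v)$, and $(u,v)$ is a small pair assigned to that network.

**Algorithm 1** Local Sampling for KPGM: Out$(u)$

```
Require: seeds, probabilities p, tape, vertex u with d+(u) > 0
1: if the shared coin selects the slow branch then
2:     build the graph and return the out-neighbors of u
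3: Y = { v : (u,v) is large }
4: for each ticket of u do
5:     trace it to the other end of its network
6:     if it names a vertex v then add v to Y
7: return { v in Y : the coin of (u,v) succeeds }
```

In$(v)$ is symmetric. For Pair$(u,v)$ with $(u,v)$ small, start with the interval of occupied slots at the first node of its path. Across an arc $e$ whose range begins after slot $o_e$, apply
$$(i,i']\ \longmapsto\ (o_e+\mathrm{rank}_e(i),\ o_e+\mathrm{rank}_e(i')].\tag{4}$$
The final interval has length $X_{uv}$.

For RandOut$(u)$, let $T$ be the number of tickets. A *trial* does one of the following, each with probability $1/2$:

1. Choose a uniform ticket. If it names $v$, propose $v$ with probability $1/X_{uv}$.
2. Draw $v$ with probability $\pi_{uv}/d^+(u)$, one coordinate at a time. If $(u,v)$ is large, propose $v$ with probability $d^+(u)/(\pi_{uv}T)$.

Return the first proposal that is an out-neighbor. After $T$ unsuccessful trials, choose uniformly from Out$(u)$. RandIn is symmetric.

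### C. Complexity

Consider a fixed seed and the fast branch. A word has $2^{O(K)}$ slots, so one descent uses $O(K)$ variates, counting a header as one variate. A trace or a Pair query therefore uses $O(K^2)$ variates.

A row has tickets in $O(K^2)$ networks, with $O(K^3(1+d^+(u)))$ tickets in each. Algorithm 1 thus uses $O(K^7(1+d^+(u)))$ variates. We have not optimized this exponent. The slow branch is rare enough to add only $O(1)$ to the expected time.

### D. Analysis

The following results hold in the setting fixed at the start of this section. Their proofs, and all later ones, are in the appendix.

**Theorem 1.** *The five queries form a local sampler. The edges of $G(\omega)$ are independent, and $(u,v)$ is present with probability exactly $p_{uv}$.*

**Theorem 2.** *For all $u,v$, the expected running times are at most the following, with symmetric bounds for In and RandIn.*

| Query | Expected time |
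|---|---|
| Pair$(u,v)$ | $\mathrm{poly}(L)$ |
| Out$(u)$ | $\mathrm{poly}(L)\,(1+d^+(u))$ |
| RandOut$(u)$ | $\mathrm{poly}(L)\,(1+d^+(u))/(1+\sum_vp_{uv})$ |

*In particular, RandOut takes expected time $\mathrm{poly}(L)$ when $p=\pi$. With probability at least $1-2^{-L}$ over the tape, the bounds for Pair, Out and In hold for all vertices simultaneously.*

For a fixed KPGM seed, a processor owning any vertex set $U$ can therefore generate all edges incident to $U$ without communication. Its expected time is $\mathrm{poly}(K)$ times the sum of $|U|$ and the expected number of those edges.

For the undirected model with a symmetric seed, take $p_{uv}=\pi_{uv}$ when $u<v$ and $p_{uv}=0$ otherwise. The neighbors of $u$ are then Out$(u)\,\cup\,$In$(u)$.

**Corollary 1.** *Suppose that edges are independent with probabilities $f(\Gamma_{uv})$, where $f$ takes rational values in $[0,1]$ and is computable in time $\mathrm{poly}(K)$. This model has an exact local sampler. Pair, RandOut and RandIn take expected time $\mathrm{poly}(K)$. Out and In take expected time $\mathrm{poly}(K)(1+\mu)$, where $\mu$ is the expected length of the answer.*

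This includes percolation on Hamming-distance, Johnson and Kneser graphs.

## IV. Local Sampling for mKPGM

### A. Algorithm

Generate $G_\ell$ by the method of Section III. For each $j>\ell$, give each pair $(x,y)$ of words of length $j$ a tape coin of bias $\Theta(x_j,y_j)$.

Pair$(u,v)$ checks the pair of prefixes in $G_\ell$ and the $K-\ell$ coins below it. Out$(u)$ lists the out-neighbors of the length-$\ell$ prefix of $u$, and extends this list one level at a time. In$(v)$ is symmetric.

### B. Analysis

Let $d_j^+(u)=\prod_{i\le j}r(u_i)$, where $r$ gives the row sums of $\Theta$. Let $N_e$ be the number of edges.

**Theorem 3.** *For a fixed rational seed and any $\ell$, these three queries form an exact local sampler for the mKPGM. Pair takes expected time $\mathrm{poly}(K)$. Out$(u)$ takes expected time*
$$\mathrm{poly}(K)\Big(1+\max_{\ell\le j\le K}d_j^+(u)\Big),$$
*and In satisfies the symmetric bound. Summed over all vertices, the listing bounds are $\mathrm{poly}(K)(N_v+\mathbb E N_e)$.*

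If all row and column sums are at least 1, these listing bounds match Theorem 2. In general, the list can grow large at an intermediate level and then shrink again. The next section shows that a polynomial loss can be unavoidable.

## V. Limits of Local Sampling

The lower bounds count only probes, and allow unlimited computation. For a graph $H$, let $H_{1/D}$ be the random subgraph that keeps each edge independently with probability $1/D$.

### A. Other probability matrices

**Theorem 4.** *Let $D$ be sufficiently large. Let $H$ be a bipartite graph with $n$ vertices on each side, maximum degree at most $2D$, at least $nD/2$ edges, and no 4-cycle. Suppose that a local sampler lists the neighbors of every vertex, and that its graph is within total variation distance $1/2$ of $H_{1/D}$. Then its expected number of probes, averaged over the $2n$ vertices, exceeds $D^{1/11}$.*

For example, let $H$ be the incidence graph of the projective plane of prime order $D-1$. Every vertex of $H_{1/D}$ has expected degree one, yet listing its neighbors requires $\Omega(N_v^{1/22})$ probes on average.

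With memory, this model takes polylogarithmic expected time per query. At a new vertex, draw a $\mathrm{Bin}(D,1/D)$ number of distinct uniform $H$-neighbors. Discard those already queried, and add the edges recorded earlier. Sampling the whole graph is equally easy, since all possible edges have the same probability.

### B. Tied edges

Let $\Theta^*$ be the $5\times5$ block-diagonal seed with blocks
$$\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad\begin{bmatrix}1/2\end{bmatrix}.$$

**Theorem 5.** *Let $K=24k$ with $k$ sufficiently large, and let $\ell\le7k$. For every exact local sampler of the mKPGM with seed $\Theta^*$, there is a vertex of expected in-degree and out-degree one at which Out or In makes more than $2^{K/288}\ge N_v^{1/700}$ probes in expectation.*

The KPGM with seed $\Theta^*$ has the same edge marginals. By Theorem 2, it answers the same queries in polylogarithmic time.

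## VI. Conclusions

An exact KPGM sample can be represented by shared random bits and read from either endpoint of an edge, with polylogarithmic overhead. The same holds for efficiently computable models that are constant on Kronecker groups. It fails for general probability matrices, and at some vertices of some mKPGMs.

Exactness refers to an ideal random tape. An implementation would replace the tape by a keyed pseudorandom function, and would need a smaller overhead than the one proved here. We also leave open whether the exact degree of a hub can be computed in polylogarithmic time, and which mKPGM seeds allow efficient access at every vertex.

## Appendix

**Proof of Lemma 1:** Fix a node $(j,x')$ with $1\le j\le K$, and put $i=i_j$. In the product $F(j-1,x)M_e$, the factor $r_i(x_i)$ is replaced by $\Theta_i(x_i,x'_i)$. Summing over $x_i$ gives at most $c_i(x'_i)$, which proves (2) at this node. In the last layer, $2^{-\alpha}F(K,v)=d^-(v)\le F(K+1,v)$.

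Suppose that $\pi_{uv}>0$ and $d^+(u)\le d^-(v)$. Define
$$\rho_j=\prod_{i\le j}\frac{c_i(v_i)}{r_i(u_i)},$$
so that $\rho_0=1\le\rho_K$. Let $t$ be the first minimizer of $\rho_j$ over $0\le j<K$. Then $\rho_j\ge\rho_t$ for all $0\le j\le K$.

Assign the pair to the forward network of shift $t$ and scale $\alpha^+(u)$. Its path starts at capacity $F_0=2^{\alpha^+(u)}d^+(u)\ge1$. After $j\le K$ steps, the capacity is
$$F_0\,\frac{\rho_{t+j}}{\rho_t}\quad\text{if }t+j\le K,\qquad F_0\,\frac{\rho_K\,\rho_{t+j-K}}{\rho_t}\quad\text{otherwise}.$$
Both are at least $F_0$, so the path is intact. If $d^+(u)>d^-(v)$, apply the same argument to the transposed seeds. ∎

**Proof of Lemma 2:** Let $z'$ lie in layer $j+1$. By both parts of (2),
$$\sum_{e=(z,z')}Q_e\le A(1+\varepsilon)^{2j+1}F(z')+\varepsilon A\le s(z').$$
The left side is an integer, so it is at most $S(z')$.

Let $Z$ count the letter $e$ in $W_z$, and put $\mu=s(z)M_e$. Then $\mathbb E(1+\varepsilon)^Z\le\exp(\varepsilon\mu)$. We have $(1+\varepsilon)\ln(1+\varepsilon)\ge\varepsilon$ and $1+\varepsilon\ge2^\varepsilon$, so Markov's inequality gives
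$$\Pr[Z>Q_e]\le\exp(\varepsilon\mu)(1+\varepsilon)^{-(1+\varepsilon)\mu-\varepsilon A/b}\le2^{-\varepsilon^2A/b}=2^{-\Lambda}.$$
In layer 0, $\mathbb E\,2^{R(z)}=\exp(2F(z))$. Hence $\Pr[R(z)>S(z)]\le2^{-(A-3)F(z)}\le2^{-\Lambda}$. A union bound shows that a header is bad with probability at most $\delta$.

For independence, condition on the numbers $R$ and on all randomness used before layer $j$. This determines the slots of the walkers in layer $j$. These slots are distinct, because the rule linking slots of consecutive layers is injective. The letters of layer $j$ are independent of the conditioning, so these walkers take independent steps with probabilities $M$. Walkers without slots do so by definition.

By induction over the layers, the trajectories are independent Markov chains given the numbers $R$. Poisson splitting now gives independent Poisson counts on distinct paths. In a forward network, an intact path of $(u,v)$ has mean count
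$$2\cdot2^\alpha d^+(u)\cdot\frac{\pi_{uv}}{d^+(u)}\cdot2^{-\alpha}=2\pi_{uv}.$$
Reverse networks are symmetric. ∎

**Proof of Theorem 1:** Taken together, the two branches produce independent marks of probability $\delta$. By (3), the headers are then independent with laws $\nu_z$. Given its letter counts, each word is uniform in both branches. The words and the numbers $R$ therefore have the joint law assumed in Lemma 2.

Distinct small pairs use distinct paths or distinct networks. Their counts $X_{uv}$ are thus independent, with $\Pr[X_{uv}\ge1]=1-e^{-2\pi_{uv}}$. After the pair coins are applied, all edges are independent with probabilities $p_{uv}$.

It remains to check the answers in the fast branch, where every living walker has a slot. By induction along a path, the interval in (4) holds exactly the walkers that have followed that path so far. So Pair is correct.

By Lemma 1, each walker counted by $X_{uv}$ occupies exactly one ticket of row $u$. Hence exactly $X_{uv}$ tickets name $v$, and Algorithm 1 is correct.

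A single reverse network supplies at least $\lfloor A\max(1,d^+(u))\rfloor\ge2d^+(u)$ tickets. The proposal probability for a large pair is therefore at most 1. For a fixed tape, a trial returns each out-neighbor, small or large, with probability exactly $1/(2T)$. The fallback is also uniform, so RandOut is uniform. Column queries are symmetric. ∎

**Proof of Theorem 2:** *Slow branch.* All capacities and transition probabilities are rationals of $O(L)$ bits. Since $b$ is constant, each word has $(\Lambda2^L)^{O(1)}$ possible count vectors. The probability $\beta_z$ of a bad header can be computed to any precision by enumerating them and summing Poisson probabilities. Moreover,
$$\nu'_z=(\beta_z/\delta)\,\nu_z(\,\cdot\mid\text{bad})+(1-\beta_z/\delta)\,\nu_z(\,\cdot\mid\text{good}).$$
The Poisson probabilities beyond $S(z)$ decrease geometrically, so inversion samples this law in expected time $(\Lambda2^L)^{O(1)}$.

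The conditioned marks can be drawn one after another. The whole slow branch therefore takes expected time $(\Lambda2^L)^{O(1)}$, with an exponent independent of $C$. It is selected with probability at most $n_0\delta=2^{O(L)-CL}$. For large $C$, this probability is at most $2^{-L-1}$, and the branch contributes $O(1)$ to the expected time.

*Cost of variates.* The fast branch defines $2^{O(L)}$ tape variates. Each satisfies (1), including the headers drawn by rejection. If $Z$ is the longest time needed for any of them, then
$$\Pr[Z>\mathrm{poly}(L,t)]\le2^{O(L)-t}.$$
A query evaluates variates at most $2^{O(L)}$ times. Take $t$ to be a large multiple of $L$. Then all variates take time $\mathrm{poly}(L)$, except on an event of probability at most $2^{-L-1}$. Summing the tail bound shows that this event contributes $O(1)$ to the expected time. Outside it, a trace or a Pair query takes time $\mathrm{poly}(L)$.

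*Listing.* Every node holding tickets of $u$ has capacity at most $\max(2,d^+(u))$. Hence $T\le\mathrm{poly}(L)(1+d^+(u))$.

Row $u$ has at most $2d^+(u)$ large pairs. To list them, search the prefixes of $v$, keeping a prefix only if its best completion has $\pi_{uv}>1/2$. The best completion is found coordinate by coordinate, and every retained prefix leads to an output. This proves the bounds for Out and In, including the simultaneous statement.

*Random neighbors.* Fix a tape on which $u$ has $g$ out-neighbors. A trial succeeds with probability $g/(2T)$, so the expected number of trials is at most $4T/(1+g)$. The fallback costs $T\,\mathrm{poly}(L)$ and has probability at most $e^{-g/2}\le2/(1+g)$.

By Theorem 1, $g$ is a sum of independent indicators with mean $\mu=\sum_vp_{uv}$. Therefore
$$\mathbb E\frac1{1+g}=\int_0^1\mathbb E\,x^g\,dx\le\int_0^1e^{-\mu(1-x)}\,dx\le\frac2{1+\mu},$$
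which gives the stated bound. ∎

**Proof of Corollary 1:** Treat each group $\Gamma=(\gamma_{aa'})$ with $f(\Gamma)>0$ on its own region of the tape. Take every seed to be $\Gamma/K$, and multiply the first seed by
$$f(\Gamma)\Big/\prod_{a,a'}(\gamma_{aa'}/K)^{\gamma_{aa'}},$$
with $0^0=1$. Then $\pi_{uv}=f(\Gamma)$ on the group. Theorems 1 and 2 apply to $p_{uv}=f(\Gamma)\mathbf 1[\Gamma_{uv}=\Gamma]$, with $L=\mathrm{poly}(K)$.

Row $u$ needs to consult this group only if its symbol counts equal the row sums of $\Gamma$. In that case, draw $v$ with probability $\pi_{uv}/d^+(u)$. The rows of $\Gamma_{uv}$ are independent multinomials whose means are the rows of $\Gamma$. A multinomial with an integer mean vector has that vector as a mode [19, §11.1]. Thus $\Pr[\Gamma_{uv}=\Gamma]\ge(K+1)^{-b^2}$, which means that
$$d^+(u)\le(K+1)^{b^2}\sum_vp_{uv}.$$
Summing over the groups gives the listing bound.

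For RandOut, let $T$ be the total number of tickets in the consulted groups. Each trial first chooses a group in proportion to its tickets. Every neighbor again has probability $1/(2T)$ per trial, so the preceding analysis applies. Columns are symmetric. ∎

**Proof of Theorem 3:** Exactness follows from Theorem 1 and the definition of the model. The list at level $j$ has expected length $d_j^+(u)$, and extending one entry takes $b$ new coins. Together with Theorem 2, this gives the query bounds. If $\theta$ is the sum of the entries of $\Theta$, then
$$\sum_ud_j^+(u)=b^{K-j}\theta^j\le\max(b^K,\theta^K)=\max(N_v,\mathbb EN_e).$$
The same holds for columns. ∎

For the lower bounds, regard each listing query $w$ as a decision tree over the tape that never probes a bit twice. The next lemma is a version of [16, Lemma 13].

**Lemma 3.** *Suppose that finitely many trees make at most $W$ probes in total, in expectation, and let $h>0$. There is a deterministic procedure that reads at most $W/h$ bits in expectation, and whose transcript $\tau$ has the following property. For every unread bit $c$,*
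$$\sum_w\lambda_w(c)\le h,\qquad\text{where }\lambda_w(c)=\Pr[w\text{ probes }c\mid\tau].$$

*Proof.* While some unread bit violates the inequality, read the first such bit. Let $N_c$ be the number of trees that probe $c$, and let $c_i$ be the $i$th bit read. Then
$$\mathbb E\big[N_{c_i}\mathbf 1[|\tau|\ge i]\big]\ge h\Pr[|\tau|\ge i].$$
Summing over $i$ gives $W\ge h\,\mathbb E|\tau|$. ∎

Given $\tau$, the unread bits remain independent and fair. Whenever we condition on $\tau$, we treat the bits already read as constants and do not count them as probes.

Two runs on the same tape *meet at* $c$ if both probe $c$ and the sets of bits they probe before $c$ are disjoint.

**Lemma 4.** *Condition on $\tau$, and consider trees $w,w'$, each possibly stopped by a rule depending only on its own run.*

*(a) If events $E,E'$ are determined by the respective runs, then the probability that both occur with disjoint probe sets is at most $\Pr[E]\Pr[E']$.*

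*(b) If the probe sets intersect, then the runs meet at some bit. They meet at $c$ with probability at most $\lambda_w(c)\lambda_{w'}(c)$.*

*Proof.* Two root-to-leaf paths on disjoint sets of bits are followed independently. Summing over such pairs proves (a). For (b), the runs meet at the first probe of $w$ that $w'$ also makes. The probability bound is (a), applied to the runs stopped just before they probe $c$. ∎

**Proof of Theorem 4:** Suppose that the average cost is at most $q=D^{1/11}$. Asymptotic notation refers to $D\to\infty$, and we note that $n\ge D/2$. Put
$$\kappa=\ln D,\qquad B=\lceil q\kappa^2\rceil,\qquad\sigma=D^{-0.49},\qquad\eta=D^{-0.29}.$$
Modify each tree to return the empty list if it would need more than $B$ probes, or would list more than $\kappa$ edges. An edge of $H$ is *confirmed* if the modified trees of both endpoints list it.

Apply Lemma 3 to the modified trees with $h=B$, so that $\mathbb E|\tau|\le2n$. Given $\tau$, an edge of $H$ is *predictable* if one of its endpoints lists it with conditional probability greater than $\kappa^2/D$. Lists have length at most $\kappa$, so the set $P(\tau)$ of predictable edges has size at most $2nD/\kappa$.

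Let $Z$ count the confirmed edges that are not predictable. We obtain contradictory bounds on $\mathbb EZ$.

*Step 1: $\mathbb EZ\ge n/20$.* With probability $1-o(1)$, the graph $H_{1/D}$ has all three of the following properties.

1. It has at least $0.4n$ edges. This follows from a Chernoff bound.
2. At most $0.02n$ of its edges meet vertices of degree greater than $\kappa$. Each degree has second moment at most 6, so the expected number of such edges is at most $12n/\kappa$.
3. It has fewer than $0.1n$ edges in $P(\tau)$, for every possible transcript $\tau$ of length at most $20n$. For one transcript, the expected number is at most $2n/\kappa$, so the failure probability is at most $(20e/\kappa)^{n/10}$. A transcript is determined by its string of answers, so there are fewer than $2^{20n+1}$ transcripts to consider.

These are properties of the graph alone. Hence $G(\omega)$ has them with probability at least $1/2-o(1)$.

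With probability at least $0.9$, we have $|\tau|\le20n$. The expected number of trees exceeding $B$ probes is at most $2n/\kappa^2$. With probability $1-o(1)$, there are at most $0.02n/\kappa$ such trees, and they spoil at most $0.02n$ edges beyond those in property 2. Altogether, $Z\ge n/4$ with probability at least $0.4-o(1)$.

*Step 2: $\mathbb E[Z\mid\tau]=o(n)$, uniformly in $\tau$.* Fix an edge $uv$ of $H$ that is not predictable. As the tree of $u$ runs, the conditional probability that it will list $uv$ is a martingale. Stop the run when this probability first reaches at least $\sigma$, or when the tree ends. The level $\sigma$ is reached with probability at most $\kappa^2/(D\sigma)$. Stop the run of $v$ in the same way.

If $uv$ is confirmed, both runs reach this level. By Lemma 4(b), one of three cases occurs.

*Case 1: the stopped runs have disjoint probe sets.* The graph $H$ has at most $2nD$ edges. By Lemma 4(a), the expected contribution to $Z$ is at most
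$$2nD\Big(\frac{\kappa^2}{D\sigma}\Big)^2=2n\kappa^4D^{-0.02}=o(n).$$

*Case 2: they meet at a bit $c$ with $\lambda_u(c)\ge\eta$ or $\lambda_v(c)\ge\eta$.* Name the endpoints so that $\lambda_u(c)\ge\eta$, and charge the edge to the probe of $c$ made by $v$.

Condition on the run of $v$ up to any one of its probes, which determines the bit $c$ to be probed. At most $B/\eta$ vertices $u$ have $\lambda_u(c)\ge\eta$. If the run for $uv$ has not yet stopped, then $v$ goes on to list $uv$ with conditional probability less than $\sigma$. Each probe therefore receives expected charge at most $B\sigma/\eta$. The total contribution is at most
$$2nB^2\sigma/\eta=nD^{2/11-0.2+o(1)}=o(n).$$

*Case 3: they meet at a bit $c$ with $\lambda_u(c),\lambda_v(c)<\eta$.* Fix $c$. For $u$ on the left, let $x_u=\lambda_u(c)$ if this is less than $\eta$, and let $x_u=0$ otherwise. Define $y_v$ on the right in the same way. Put $X=\sum_ux_u$, $Y=\sum_vy_v$ and $s_c=X+Y\le B$.

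Two distinct right vertices have at most one common neighbor. The weighted form of the Kővári–Sós–Turán count [20] gives
$$\Big(\sum_{uv\in H}x_uy_v\Big)^2\le X\sum_ux_u\Big(\sum_{v\sim u}y_v\Big)^2\le X\Big(\eta Y^2+X\sum_vy_v^2\Big)\le\eta XY(X+Y)\le\eta Bs_c^2.$$
Also $\sum_cs_c\le2nB$. By Lemma 4(b), the contribution is at most
$$2nB^{3/2}\eta^{1/2}=nD^{3/22-0.145+o(1)}=o(n).$$

The three cases prove Step 2, which contradicts Step 1. ∎

**Proof of Theorem 5:** Put $D=2^k$, $n=D^4$ and $J=D^{16}$. Consider the vertices
$$(a,s)=a\,5^{3k}\,s\,5^k,\qquad a\in\{1,2\}^{4k},\quad s\in\{3,4\}^{16k},$$
where $5^j$ denotes $j$ copies of the symbol 5. There are $n$ choices of $a$ and $J$ choices of $s$. Every neighbor of $(a,s)$ has the form $(a',s)$.

The first $7k$ levels produce a bipartite graph $H$ between tails $a$ and heads $a'$. Its edges are independent with probability $D/n$. The next $16k$ levels make $J$ copies of $H$, and the last $k$ levels thin each copy independently. Given $H$, the resulting graphs $G^{(s)}$ are thus independent samples of $H_{1/D}$. Each vertex $(a,s)$ has expected in-degree and out-degree one.

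Suppose that each of the $2nJ$ trees Out$(a,s)$ and In$(a,s)$ has expected cost at most $q=D^{1/12}=2^{K/288}$. Apply Lemma 3 with $h=D^5$, so that $\mathbb E|\tau|\le2Jq/D$. We show that $\tau$ reveals $H$, but almost nothing else about a typical copy.

*Step 1: the transcript determines $H$ with probability $1-o(1)$.* For $e=(a,a')$, let
$$f_e=\frac1J\sum_s\mathbf 1[e\in G^{(s)}].$$
Let $\lambda_s(c)$ refer to the tree Out$(a,s)$. By Lemma 4, the covariance of the $s$th and $s'$th indicators, given $\tau$, is at most $\sum_c\lambda_s(c)\lambda_{s'}(c)$. This also holds for $s=s'$. Hence
$$\mathbb E\operatorname{Var}(f_e\mid\tau)\le\frac h{J^2}\,\mathbb E\sum_{s,c}\lambda_s(c)\le\frac{hq}J.$$
Independence given $H$ yields $\mathbb E(f_e-\mathbf 1[e\in H]/D)^2\le1/J$.

Define $\widehat H(\tau)=\{e:\mathbb E[f_e\mid\tau]>1/(2D)\}$. Markov's inequality for the squared error and a union bound give
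$$\Pr[\widehat H\ne H]\le n^2\cdot4D^2\cdot\frac{2(hq+1)}J=O(q/D).$$

*Step 2: a typical copy remains a percolation of $\widehat H$.* The entropy of $\tau$ equals its expected length. Since the copies are independent given $H$,
$$\sum_sI(G^{(s)};\tau\mid H)\le I\big((G^{(s)})_s;\tau\mid H\big)\le2Jq/D.$$
Choose $s$ uniformly. By Pinsker's inequality, the law of $G^{(s)}$ given $(\tau,H)$ has expected total variation distance $o(1)$ from $H_{1/D}$. Average over $H$ given $\tau$, and use Step 1. The law of $G^{(s)}$ given $\tau$ then has expected distance $o(1)$ from $\widehat H_{1/D}$.

*Step 3: reduction to Theorem 4.* With probability $1-o(1)$, the graph $H$ has maximum degree at most $2D$, at least $0.9nD$ edges, and at most $0.1nD$ four-cycles. The first two statements are Chernoff bounds. The third holds because the expected number of four-cycles is at most $n^4(D/n)^4=n$. By Step 1, the same statements hold for $\widehat H$.

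With probability at least $2/3$ over $(\tau,s)$, the $2n$ trees of copy $s$ have average conditional cost at most $3q$. We can therefore fix $(\tau,s)$ so that this cost bound holds, $\widehat H$ has the three properties above, and the distance in Step 2 is at most $1/2$.

Delete an edge from each four-cycle of $\widehat H$, obtaining a graph $H'$ that satisfies the hypotheses of Theorem 4. Fix the bits of $\tau$ in the trees of copy $s$, and intersect their lists with $H'$. The result is a local sampler within distance $1/2$ of $H'_{1/D}$. Its average cost is at most $3D^{1/12}<D^{1/11}$, contradicting Theorem 4. ∎

## References

[1] S. Moreno, J. J. Pfeiffer III, J. Neville, and S. Kirshner, "A scalable method for exact sampling from Kronecker family models," *ICDM*, 2014.

[2] J. Leskovec, D. Chakrabarti, J. Kleinberg, C. Faloutsos, and Z. Ghahramani, "Kronecker graphs: An approach to modeling networks," *JMLR*, vol. 11, 2010.

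[3] S. Moreno, S. Kirshner, J. Neville, and S. Vishwanathan, "Tied Kronecker product graph models to capture variance in network populations," *Allerton*, 2010.

[4] D. Chakrabarti, Y. Zhan, and C. Faloutsos, "R-MAT: A recursive model for graph mining," *SDM*, 2004.

[5] D. Funke et al., "Communication-free massively distributed graph generation," arXiv:1710.07565.

[6] L. Hübschle-Schneider and P. Sanders, "Linear work generation of R-MAT graphs," arXiv:1905.03525.

[7] O. Goldreich, S. Goldwasser, and A. Nussboim, "On the implementation of huge random objects," *SIAM J. Comput.*, vol. 39, 2010.

[8] M. Naor and A. Nussboim, "Implementing huge sparse random graphs," *RANDOM*, 2007.

[9] A. S. Biswas, R. Rubinfeld, and A. Yodpinyanee, "Local access to huge random objects through partial sampling," *ITCS*, 2020. arXiv:1711.10692.

[10] L. Granboulan and T. Pornin, "Perfect block ciphers with small blocks," *FSE*, 2007.

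[11] P. Ferragina and G. Manzini, "Indexing compressed text," *J. ACM*, vol. 52, 2005.

[12] G. Asharov, T.-H. H. Chan, K. Nayak, R. Pass, L. Ren, and E. Shi, "Bucket oblivious sort: An extremely simple oblivious sort," *SOSA*, 2020.

[13] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Trans. AMS*, vol. 82, 1956.

[14] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik, "Perfect sampling from rapid mixing," preprint, 2024.

[15] B. Barak and M. Mahmoody, "Merkle puzzles are optimal," *CRYPTO*, 2009.

[16] Y. Alekseev, M. Göös, K. Myasnikov, A. Riazanov, and D. Sokolov, "Sampling permutations with cell probes is hard," arXiv:2512.02724.

[17] C. Beck, R. Impagliazzo, and S. Lovett, "Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits," *FOCS*, 2012.

[18] L. Devroye, "A simple generator for discrete log-concave distributions," *Computing*, vol. 39, 1987.

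[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[20] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, 1954.
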